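# The Price of Dimension in Decentralized Nonsmooth Nonconvex Optimization Is the Time to Average to Accuracy $1/d$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the dimension $d$ affects the communication needed to find a $(\delta,\epsilon)$-Goldstein stationary point over a network of $n$ nodes. Wan et al. (2026) remove the polynomial dependence on $d$ by making the consensus error polynomially small in $d$. We ask whether every algorithm must pay for such accurate consensus, and show that it must. Let $\tau(\zeta)$ be the number of rounds that the network needs to average to accuracy $\zeta$. On vertex-transitive networks, when $d$ exceeds a fixed polynomial in $1/\epsilon$ and $\log n$, the communication complexity is
$$\Theta\big(\tau(1/d)\,\delta^{-1}\epsilon^{-3}\big),$$
with no hidden logarithms. The factor $\tau(1/d)$ is of order $\log\min\{n,d\}$ on bounded-degree expanders and $\sqrt{\log n\cdot\log\min\{n,d\}}$ on hypercubes. Over all networks with spectral gap $\gamma$, the optimal factor is $\Theta(\gamma^{-1/2}\log d)$. Thus, unlike in convex or smooth optimization, no bound can be independent of both $n$ and $d$. The lower bound allows arbitrary randomized algorithms, unrestricted messages, and superpolynomially many exact local queries. Its main tool is a tracing scheme, by which a local objective recognizes points computed from nearby information alone.

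## 1 Introduction

In decentralized optimization, the $n$ nodes of a network minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$
where node $i$ can query only $f_i$ and talk only to its neighbors. When the objectives are Lipschitz but neither smooth nor convex, the standard goal is a $(\delta,\epsilon)$-Goldstein stationary point (Zhang et al., 2020). The algorithm of Wan et al. (2026) finds one in $O(\delta^{-1}\epsilon^{-3})$ iterations. Each iteration takes $O(\gamma^{-1/2}\log(nd/(\delta\epsilon)))$ communication rounds, where $\gamma$ is the spectral gap.

The dimension enters their analysis at one place. The nodes evaluate gradients at slightly different points, and randomized smoothing bounds the resulting error by a multiple of $\sqrt d$ times the consensus error. They therefore gossip until the consensus error is polynomially small in $d$. This looks like a cost of one smoothing technique. A different algorithm might smooth adaptively, take many local steps, or not seek agreement at all. Exact aggregation does remove $d$, but it costs the diameter, which is unbounded even for constant $\gamma$. This leads to our question: *is the link between the dimension and the consensus error a property of the problem itself?*

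We show that it is. On vertex-transitive networks, which include rings, tori, hypercubes, and all other Cayley graphs, the optimal cost per iteration is the time to average to accuracy $1/d$, up to an absolute constant. This cost grows with the dimension until it reaches the order of the diameter. On a hypercube with $\log d\ll\log n$, it is asymptotically smaller than both the diameter and $\gamma^{-1/2}\log d$.

The main work is the lower bound. The usual construction places the two halves of a chain function on two distant sets of nodes. Under a common Lipschitz bound, these sets must be large. In an expander, however, any two large sets are a constant distance apart. We instead give each node its own slightly perturbed copy of each hidden direction. A point computed from the copies in one ball of the network carries a statistical trace of that ball. Each local objective tests for this trace, and conceals the next hidden direction when it is present. In dimension $d$, traces of size $d^{-c}$ can be detected, even if the ball has far more than $d$ nodes. Finally, a duality argument produces suitable copies and tests whenever the network cannot average to accuracy $d^{-c}$.

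The matching upper bound is a modification of the conversion of Wan et al. (2026). Its analysis also shows that their shared interpolation weight can be replaced by private ones.

## 2 Related Work

We review the results closest to ours and the sources of our techniques.

### 2.1 Non-distributed Nonsmooth Nonconvex Optimization

Zhang et al. (2020) give the first finite-time guarantees for Goldstein stationarity. Cutkosky et al. (2023) obtain the optimal stochastic rate $O(\delta^{-1}\epsilon^{-3})$ by an online-to-nonconvex conversion. Kornowski (2026) proves that zero-respecting algorithms need $\Omega(\delta^{-1}\epsilon^{-3})$ queries even with exact gradients. Our instance shares his parameter range and block layout: there are about $1/(\delta\epsilon)$ blocks of about $\epsilon^{-2}$ coordinates, and progress in one block unlocks the next. A query lower bound does not itself bound communication, since a node may make many queries between rounds.

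We also use standard devices for randomized lower bounds: hidden random directions, comparison with a truncated oracle, and a radial term for distant queries (Woodworth and Srebro, 2016; Carmon et al., 2020; Diakonikolas and Guzmán, 2020).

### 2.2 Decentralized Optimization

Sahinoglu and Shahrampour (2024), Chen et al. (2026), and Wan et al. (2026) develop decentralized online-to-nonconvex conversions. We know of no earlier communication lower bound for this problem that grows with $d$. For convex Lipschitz objectives (Scaman et al., 2018) and smooth nonconvex objectives (Koloskova et al., 2021), the number of rounds can be bounded through $\gamma$ without any growth in $n$ or $d$.

Kovalev et al. (2026) and Yarmoshik and Klimenko (2026) use expanders to prove logarithmic overheads for strongly convex problems. Their overhead comes from local smoothness constants much larger than the global one, whereas our objectives have a common Lipschitz constant. We borrow the subdivided expanders of the former paper for one corollary.

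Our tests are inspired by fingerprinting and tracing arguments in privacy and adaptive data analysis (Bun et al., 2014; Hardt and Ullman, 2014; Dwork et al., 2015).

## 3 Preliminaries

This section describes the model, randomized smoothing, and the averaging time.

### 3.1 Problem Setup

The network is a connected undirected graph $\mathcal G$ on $[n]$, with $n\ge2$. Let $B(i,R)$ be the set of nodes within distance $R$ of $i$. The graph is *vertex-transitive* if its automorphisms can map any node to any other. A *gossip matrix* is a symmetric, positive semidefinite, doubly stochastic matrix supported on the edges and the diagonal. Its spectral gap $\gamma$ is one minus its second largest eigenvalue.

**Assumption 1.** Each $f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta_f$.

**Definition 1.** Let $\partial f$ be the Clarke subdifferential and $\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)$. Write $\|\nabla f(x)\|_\delta=\operatorname{dist}(0,\partial_\delta f(x))$. The point $x$ is $(\delta,\epsilon)$-Goldstein stationary if $\|\nabla f(x)\|_\delta\le\epsilon$.

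An algorithm with $S$ rounds consists of $S+1$ *stages*, separated by exchanges of arbitrary messages between neighbors. Within a stage, node $i$ adaptively queries points $x\in\mathbb R^d$ and receives $f_i(x)$ and $\partial f_i(x)$. Each node makes at most $Q$ queries in total. The nodes know $\mathcal G$ and may share randomness. The output $\hat x$ may be any function of the final states of all nodes, such as one node's iterate or the network average.

Let $\mathsf{Rounds}(\mathcal G,d)$ be the least $S$ for which some algorithm ensures $\mathbb E\|\nabla f(\hat x)\|_\delta\le\epsilon$ on every instance satisfying Assumption 1. Throughout,
$$\kappa=\frac L\epsilon,\qquad N=\frac{\Delta_fL^2}{\delta\epsilon^3}.$$

**Assumption 2.** $\epsilon\le c\min\{L,\ \Delta_f/\delta,\ \delta L^2/\Delta_f\}$ for a sufficiently small absolute constant $c>0$.

**Assumption 3.** $\kappa^{200}\le d\le Q$ and $\log(2nQ)\le d^{1/4}$.

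**Remark.** Assumption 2 is the range of the single-machine lower bound of Kornowski (2026). Assumption 3 lets both $n$ and $Q$ be superpolynomial in $d$. We have not optimized its exponents.

### 3.2 Randomized Smoothing

For $\rho>0$, let $f_\rho(x)=\mathbb E f(x+\rho u)$, where $u$ is uniform in the unit ball. Then $\nabla f_\rho(x)=\mathbb E\nabla f(x+\rho u)$.

**Lemma 1** (Lin et al., 2022, Proposition 2.3). *If $f$ is $L$-Lipschitz, then $|f_\rho-f|\le L\rho$, the function $f_\rho$ is $L$-Lipschitz, and $\nabla f_\rho$ is $O(\sqrt dL/\rho)$-Lipschitz.*

### 3.3 Averaging Time

Call a matrix $W\in\mathbb R^{n\times n}$ *$R$-local* if $W_{ij}=0$ whenever $j\notin B(i,R)$. The network can apply such a matrix in $R$ rounds. Let $J=\mathbf 1\mathbf 1^\top/n$.

**Definition 2.** For $\zeta\in(0,1)$, the *averaging time* $\tau(\zeta)$ is the least $R$ such that some $R$-local matrix $W$ with unit row and column sums satisfies $\|W-J\|_2\le\zeta$. Negative entries are allowed.

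Since $(W-J)^k=W^k-J$, we have
$$\tau(\zeta^k)\le k\,\tau(\zeta)\qquad\text{for all integers }k\ge1.\tag{1}$$
Moreover, $1\le\tau(\zeta)\le\operatorname{diam}(\mathcal G)$. Chebyshev acceleration gives $\tau(\zeta)=O(\gamma^{-1/2}\log(2/\zeta))$ (see Scaman et al., 2017).

## 4 The Connection between Dimension and Consensus

We first give an algorithm whose cost per iteration is an averaging time. We then state a general lower bound and instantiate it to match the algorithm. The remaining proofs are in the appendix.

### 4.1 Detailed Procedure

The algorithm needs only stochastic gradients $\nabla F_i(x;\xi)$ that, for almost every $x$, have mean $\nabla f_i(x)$ and second moment at most $L^2$.

It follows Wan et al. (2026) in running an online learner on the update directions, with two changes that matter here. First, each node samples a gradient with probability at least $1/d$, so the required averaging accuracy does not depend on $n$. Second, the interpolation weights are private. This is possible because our analysis compares gradients averaged along whole segments, so the sampled points need not agree.

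> **Algorithm 1.**
>
> **Parameters:** $T=\lceil144\kappa^2\rceil$, $K=\lceil8\Delta_f/(\delta\epsilon)\rceil+2$, $D=\delta/(2T)$, $\eta=D/(L\sqrt T)$, $\rho=\delta/(8\kappa)$, $p=\max\{1/n,1/d\}$, and a matrix $W$ attaining $\tau(\zeta)$.
>
> Each node $i$ starts from $x^0_{T,i}=0$. In epoch $k=1,\dots,K$, it sets $x^k_{0,i}=x^{k-1}_{T,i}$ and $\Delta^k_{1,i}=0$, and does the following for $t=1,\dots,T$.
>
> 1. Set $x^k_{t,i}=x^k_{t-1,i}+\Delta^k_{t,i}$.
> 2. Privately draw $\xi$, a uniform $s\in[0,1]$, and a uniform $u$ in the unit ball.
> 3. With probability $p$, set $g^k_{t,i}=p^{-1}\nabla F_i(x^k_{t-1,i}+s\Delta^k_{t,i}+\rho u;\xi)$. Otherwise set $g^k_{t,i}=0$.
> 4. Set $\Delta^k_{t+1,i}=\Pi\big(\Delta^k_{t,i}-\eta\sum_jW_{ij}g^k_{t,j}\big)$, where $\Pi$ projects onto the ball of radius $D$.
>
> Node $i$ returns a uniformly random $\hat x_i\in\{x^1_{0,i},\dots,x^K_{0,i}\}$.

### 4.2 Theoretical Guarantees

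**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with $\zeta=c_1/(\kappa^3Kd)$ for a small absolute constant $c_1$. On every network,*
$$\frac1n\sum_{i=1}^n\mathbb E\|\nabla f(\hat x_i)\|_\delta\le\epsilon .$$
*The algorithm uses $O(N\tau(\zeta))$ rounds and, in expectation, $O(N\lceil n/d\rceil)$ stochastic gradients.*

**Remark.** The output of a uniformly random node meets the goal of Section 3.1. Delivering it to all nodes, if required, costs the diameter once.

For the lower bound, we isolate what is needed from the network in the following definition. An empty maximum is zero.

**Definition 3.** Let $R\ge0$ be an integer, $\theta\in(0,1]$, and $\Lambda\ge1$. An *$(R,\theta,\Lambda)$-tracing scheme* consists of a unit vector $\mathsf v$, *copies* $\mathsf w_1,\dots,\mathsf w_n$, and sets of *tests* $\mathcal P_1,\dots,\mathcal P_n$, all in one Euclidean space. The union $\mathcal P=\bigcup_j\mathcal P_j$ has at most $2n$ vectors, each of norm at most one. We require:

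- **(T1)** $\|\mathsf w_j-\mathsf v\|\le\theta$ for all $j$.
- **(T2)** Each $\mathsf p\in\mathcal P_j$ is orthogonal to $\mathsf w_a$ for all $a\in B(j,R)$.
- **(T3)** For every linear functional $\varphi$ and every $A\subseteq[n]$ with $|A|>3n/4$,
$$|\varphi(\mathsf v)|\le\Lambda\max_{j\in A,\ \mathsf p\in\mathcal P_j}|\varphi(\mathsf p)|+\theta\max_{\mathsf p\in\mathcal P}|\varphi(\mathsf p)|.$$

By (T2), the tests of a node vanish on everything built from nearby copies. By (T3), a bounded vector correlated with $\mathsf v$ cannot look this way to more than three quarters of the nodes.

**Theorem 2.** *Suppose that Assumption 2 holds, $\mathcal G$ has an $(R,\kappa^{-12},\Lambda)$-tracing scheme, and $d\ge\kappa^{33}\Lambda^2\log(2nQ)$. Then $\mathsf{Rounds}(\mathcal G,d)=\Omega((R+1)N)$.*

**Remark.** The scheme may live in a space of dimension much larger than $d$. After we map it to $\mathbb R^d$, the copies in one ball may span the whole space. The proof therefore tracks statistical independence instead of linear spans.

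We next construct schemes.

**Proposition 1.** *If $\mathcal G$ is vertex-transitive and $3R<\tau(\zeta)$, then it has an $(R,\theta,6/(\theta^2\zeta))$-tracing scheme for every $\theta\in(0,1]$.*

**Proposition 2.** *If $|B(i,R)|\le m$ and $|B(i,2R)|\le3n/4$ for all $i$, then $\mathcal G$ has an $(R,\theta,3\sqrt m/\theta)$-tracing scheme for every $\theta\in(0,1]$.*

Our main result follows from the two theorems and Proposition 1.

**Corollary 1.** *Under Assumptions 2 and 3, every network satisfies $\mathsf{Rounds}(\mathcal G,d)=O(N\tau(1/d))$. Every vertex-transitive network satisfies*
$$\mathsf{Rounds}(\mathcal G,d)=\Theta\!\left(\tau(1/d)\,\frac{\Delta_fL^2}{\delta\epsilon^3}\right),$$
*with absolute constants.*

*Proof.* Assumption 2 gives $K=O(\kappa^2)$ in Algorithm 1. Hence $\zeta\ge d^{-2}$ in Theorem 1, and each node makes at most $KT\le d\le Q$ queries. The upper bound follows from (1).

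For the lower bound, note that Assumption 3 implies the dimension condition of Theorem 2 whenever
$$\Lambda\le6\kappa^{24}d^{1/8},\tag{2}$$
because $36\kappa^{81}d^{1/2}\le d$. Apply Proposition 1 with $\theta=\kappa^{-12}$, $\zeta=d^{-1/8}$, and $R=\lceil\tau(\zeta)/3\rceil-1$. Then (2) holds, and (1) gives $R+1\ge\tau(1/d)/24$. ∎

**Corollary 2.** *Suppose that Assumptions 2 and 3 hold.*

1. *On the hypercube, $\mathsf{Rounds}(\mathcal G,d)=\Theta\big(N\sqrt{\log n\cdot\log\min\{n,d\}}\big)$.*
2. *On every network of maximum degree $k$, $\mathsf{Rounds}(\mathcal G,d)=\Omega\big(N\log\min\{n,d\}/\log(k+1)\big)$. This is tight on bounded-degree expanders.*
3. *Every network with a gossip matrix of gap $\gamma$ has $\mathsf{Rounds}(\mathcal G,d)=O(N\gamma^{-1/2}\log d)$. For $d^{-1/4}\le\gamma\le c$, some such network has $\mathsf{Rounds}(\mathcal G,d)=\Omega(N\gamma^{-1/2}\log d)$.*

*Proof.* (1) Let $n=2^k$. Averaging over translations, we may take $W$ translation-invariant in Definition 2. The eigenvalues of such an $R$-local matrix, indexed by the characters, form an arbitrary real polynomial of degree at most $R$ on $\{0,1\}^k$. Thus $\tau(\zeta)$ is the least degree of a polynomial that equals $1$ at the origin and has absolute value at most $\zeta$ elsewhere. Up to a factor of two in $\zeta$, this is the $\zeta$-approximate degree of NOR. That degree is $\Theta(\sqrt{k\log(1/\zeta)})$ for $2^{-k}\le\zeta\le1/3$ (Buhrman et al., 1999; de Wolf, 2008), and hence $\Theta(k)$ for smaller $\zeta$. Now apply Corollary 1.

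(2) Take the largest $R\ge0$ with $(k+1)^{2R}\le\min\{3n/4,\sqrt d\}$. Proposition 2 applies with $m=d^{1/4}$, and inequality (2) holds, so Theorem 2 gives the bound. On expanders, $\tau(1/d)=O(\log d)$ and the diameter is $O(\log n)$.

(3) The upper bound follows from Chebyshev acceleration. For the lower bound, take a 3-regular expander with between $d$ and $O(d)$ vertices, and replace each edge by a path of length $q$.

Let $\phi$ be a function on the new graph, and let $\mathcal D$ be the sum of its squared differences over edges. By Cauchy–Schwarz, the squared difference between two nodes of one path is at most $q$ times that path's share of $\mathcal D$. By expansion, the squared deviations of the original vertices from their mean therefore sum to $O(q\mathcal D)$. The same sum over all nodes is then $O(q^2\mathcal D)$. So the Laplacian $\mathcal L$ has gap $\Omega(q^{-2})$. For a suitable $q=\Theta(\gamma^{-1/2})$ and some $\alpha\le1/6$, the matrix $I-\alpha\mathcal L$ is a gossip matrix with gap $\gamma$.

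Balls of radius $R$ have $O(q2^{R/q})$ nodes, and $q=O(d^{1/8})$. Thus Proposition 2 applies with $R=\lfloor(q/20)\log_2d\rfloor$ and $m=d^{1/4}$, and Theorem 2 finishes the proof. ∎

**Remark.** In the per-iteration bound $O(\gamma^{-1/2}\log(nd/(\delta\epsilon)))$ of Wan et al. (2026), the dependence on $n$ can thus be removed, and the remaining $\log d$ is then necessary. Part 2 also constrains network design: attaining $O(N)$ rounds requires maximum degree $\min\{n,d\}^{\Omega(1)}$.

## 5 Conclusion and Future Work

On vertex-transitive networks, finding a Goldstein stationary point in high dimension costs as much as averaging to accuracy $1/d$ once per iteration. The connection between dimension and consensus error found by Wan et al. (2026) therefore applies to all algorithms.

Some questions remain. Our upper bound and degree lower bound hold on all networks, but the exact characterization uses vertex-transitivity. In general, a small remote part of a network can increase $\tau$ while barely affecting $f$, so a different parameter is needed. We also do not know the smallest power of $L/\epsilon$ that suffices in Assumption 3, or whether optimal communication requires extra samples when $n$ is much larger than $d$.

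## A Proof of Theorem 1

We omit the epoch index when possible. Let $\bar g_t=\frac1n\sum_ig_{t,i}$. Define a virtual trajectory, initialized and restarted like the local ones, by
$$x_t=x_{t-1}+\Delta_t,\qquad\Delta_{t+1}=\Pi(\Delta_t-\eta\bar g_t).$$
Given the past, the $g_{t,i}$ are independent, with means of norm at most $L$ and second moments at most $L^2/p$. Since $np\ge1$, the vector $\bar g_t$ has conditional variance at most $L^2$ and second moment at most $2L^2$.

For random vectors $a_1,\dots,a_n$, write $\|a_i\|_{\rm rms}=(\frac1n\sum_i\mathbb E\|a_i\|^2)^{1/2}$. The choice of $W$ gives $\|\sum_jW_{ij}g_{t,j}-\bar g_t\|_{\rm rms}\le\zeta L\sqrt d$. As $\Pi$ is nonexpansive, $\|\Delta_{t,i}-\Delta_t\|_{\rm rms}\le T\eta\zeta L\sqrt d$. Summing over at most $KT$ steps, we obtain for every $s\in[0,1]$
$$\|x_{t-1,i}+s\Delta_{t,i}-x_{t-1}-s\Delta_t\|_{\rm rms}\le\mathcal C:=\tfrac12K\sqrt{Td}\,\delta\zeta.\tag{3}$$

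Let $G_t=\int_0^1\nabla f_\rho(x_{t-1}+s\Delta_t)\,ds$. The conditional mean of $\bar g_t$ is
$$m_t=\frac1n\sum_i\int_0^1\nabla f_{i,\rho}(x_{t-1,i}+s\Delta_{t,i})\,ds .$$
By Lemma 1 and (3), $\mathbb E\|G_t-m_t\|\le H\mathcal C$, where $H=O(\sqrt d\,\kappa L/\delta)$.

Let $u=-D\sum_tG_t/\|\sum_tG_t\|$, or $u=0$ if the sum vanishes. Then
$$f_\rho(x_T)-f_\rho(x_0)=\sum_t\langle G_t,\Delta_t\rangle=-D\Big\|\sum_tG_t\Big\|+\sum_t\big\langle\bar g_t+(G_t-m_t)+(m_t-\bar g_t),\ \Delta_t-u\big\rangle .$$
We bound the three parts of the last sum in expectation.

- The regret of projected online gradient descent is pathwise at most $D^2/(2\eta)+\frac\eta2\sum_t\|\bar g_t\|^2$. Its mean is at most $\frac32DL\sqrt T$.
- The second part contributes at most $2DTH\mathcal C$.
- The vectors $m_t-\bar g_t$ are martingale differences and $\Delta_t$ is predictable. So the third part contributes at most $D\,\mathbb E\|\sum_t(m_t-\bar g_t)\|\le DL\sqrt T$.

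Summing over epochs and dividing by $KDT=K\delta/2$ gives
$$\frac1K\sum_k\mathbb E\Big\|\frac1T\sum_tG^k_t\Big\|\le\frac{2(\Delta_f+2L\rho)}{K\delta}+\frac{3L}{\sqrt T}+2H\mathcal C\le\frac\epsilon2+2H\mathcal C .$$

The vector $\frac1T\sum_tG^k_t$ is an average of gradients of $f$ within distance $TD+\rho\le3\delta/4$ of $x^k_0$. It therefore lies in $\partial_\delta f(x^k_{0,i})$ unless $\|x^k_{0,i}-x^k_0\|>\delta/4$. For a uniformly random $i$, this exception has probability at most $4\mathcal C/\delta$ by (3), and $\|\nabla f\|_\delta\le L$ always holds. Hence
$$\frac1n\sum_i\mathbb E\|\nabla f(\hat x_i)\|_\delta\le\frac\epsilon2+2H\mathcal C+\frac{4L\mathcal C}\delta=\frac\epsilon2+O(L\kappa^2Kd\,\zeta)\le\epsilon .$$
There are $KT=O(N)$ iterations. Each uses $\tau(\zeta)$ rounds and $np\le\lceil n/d\rceil$ gradients in expectation. ∎

## B Proof of Theorem 2

Let $T$ be the largest multiple of $64$ not exceeding $(\kappa/120)^2$, and let $K=\lfloor\Delta_f\sqrt T/(36L\delta)\rfloor$. By Assumption 2, $T$ exceeds any required absolute constant, $2\le K\le T$, and $KT=\Theta(N)$. Set
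$$h=\frac{24}{\sqrt T},\quad M=T^2,\quad\beta=T^{-3},\quad\theta=T^{-6},\quad\mu=\frac{T^{-4}}\Lambda,\quad\nu=\frac{T^{-6}}\Lambda .$$
Since $\kappa^{-12}\le\theta$, the given scheme is also an $(R,\theta,\Lambda)$-tracing scheme.

**Hidden directions.** A *level* is a pair $\ell=(b,k)\in[K]\times[T]$, and $b$ is its *block*. Levels are ordered lexicographically. For each level, draw an independent matrix $Z_\ell$ with i.i.d. $\mathcal N(0,1/d)$ entries, mapping the space of the scheme to $\mathbb R^d$. Put
$$v_\ell=Z_\ell\mathsf v,\qquad w^j_\ell=Z_\ell\mathsf w_j,$$
$$y_\ell(x)=\langle v_\ell,x\rangle,\qquad y^j_\ell(x)=\langle w^j_\ell,x\rangle,\qquad r^j_\ell(x)=\max_{\mathsf p\in\mathcal P_j}|\langle Z_\ell\mathsf p,x\rangle| .$$
Let $\mathcal E$ be the event that, for all levels, nodes, and tests,
$$\|w^j_\ell-v_\ell\|\le2\theta,\qquad\|Z_\ell\mathsf p\|\le2,\qquad|\langle v_\ell,v_{\ell'}\rangle-\mathbf 1_{\ell=\ell'}|\le\theta .$$
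Gaussian concentration gives $\Pr(\mathcal E^c)\le3nT^2e^{-d/2}+O(T^4)e^{-\Omega(d\theta^2)}\le1/8$. On $\mathcal E$, the linear map $y=(y_\ell)_\ell$ has norm at most $1.1$, each map $y^j$ has norm at most $2$, and each $r^j_\ell$ is $2$-Lipschitz.

**Local objectives.** Fix a node $j$. All quantities below depend on $j$ and $x$. Let $\psi(t)=\min\{(t-h)_+,h\}$ and $\chi(t)=\min\{1,(2-t)_+\}$. Measure the progress in block $b$, and after it, by
$$s_b=\big\|(\psi(y^j_{b,k}))_{k\in[T]}\big\|,\qquad\bar s_b=\max_{b'>b}s_{b'} .$$
Let $\sigma_1=0$ and $\sigma_b=\chi(s_{b-1}/4)$ for $b\ge2$. Define the widths
$$a_{b,1}=\nu\sigma_b,\qquad a_{b,k}=\nu\,\chi(\bar s_b)\,\chi(r^j_{b,k-1}/\mu)\quad(k\ge2),\qquad\beta_b=\beta(1-\sigma_b)\chi(\bar s_b/2).$$
Writing $\operatorname{med}$ for the median, set
$$\hat y_\ell=\operatorname{med}\{y^j_\ell-a_\ell,\ 0,\ y^j_\ell+a_\ell\},$$
$$z_{b,1}=\hat y_{b,1},\qquad z_{b,k}=\operatorname{med}\{\hat y_{b,k}-(k-1)\beta_b,\ z_{b,k-1},\ \hat y_{b,k}+(k-1)\beta_b\}\quad(k\ge2).$$
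Finally, let
$$\Phi_j(x)=-\frac1T\sum_\ell\min\{z_\ell,3h\},\qquad f_j(x)=\max\{\Phi_j(x),\ 4\|x\|-2M\}.$$

The first median erases a small coordinate as long as the node's tests on the preceding level are small. The second passes the slope of erased coordinates back to an earlier coordinate, so that erasing them does not create a stationary point. The next three lemmas make this precise.

**Lemma 2.** *On $\mathcal E$, each $f_j$ is $4$-Lipschitz, $f_j(0)=0$, and $f_j\ge-3hK$. The first branch of $f_j$ is strictly larger when $\|x\|\le M/4$, and the second is strictly larger when $\|x\|>M$.*

Call $x$ *unfinished* if $\|x\|>M+1$ or $\max_k|y_{K,k}(x)|\le h$.

**Lemma 3.** *On $\mathcal E$, every unfinished point $x_0$ satisfies $\|\nabla f(x_0)\|_{1/2}\ge1/(20\sqrt T)$.*

**Lemma 4.** *Suppose that an algorithm has at most $(R+1)(K-1)T/64$ stages. With probability at least $3/4$, the event $\mathcal E$ holds and the output is unfinished.*

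By Lemmas 3 and 4, for any such algorithm some fixed realization in $\mathcal E$ has $\mathbb E\|\nabla f(\hat x)\|_{1/2}>1/(30\sqrt T)$.

Now rescale the objectives to $\frac{L\delta}2f_j(x/(2\delta))$. An algorithm for the rescaled objectives yields one for the original objectives with the same cost. By Lemma 2, the rescaled objectives are $L$-Lipschitz, with initial gap at most $36L\delta K/\sqrt T\le\Delta_f$. The expected stationarity measure at radius $\delta$ exceeds $L/(120\sqrt T)\ge\epsilon$. Therefore
$$\mathsf{Rounds}(\mathcal G,d)\ge(R+1)(K-1)T/64=\Omega((R+1)N).\qquad∎$$

## C Proof of Lemma 2

We first compute the gradient of $\Phi_j$. Fix $j$ and $x$, and assign to each level $\ell=(b,k)$ a *source* $\lambda(\ell)=(b,l)$. If $\beta_b=0$, take $l=k$. Otherwise take the largest $l\le k$ such that $l=1$ or $z_{b,l}\ne z_{b,l-1}$. In both cases,
$$z_\ell=z_{\lambda(\ell)}=\hat y_{b,l}\pm(l-1)\beta_b .\tag{4}$$
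If $\beta_b>0$ and $l\ge2$, then $|\hat y_{b,l}-z_{b,l-1}|>(l-1)\beta_b$, while $|\hat y_{b,l-1}-z_{b,l-1}|\le(l-2)\beta_b$. In that case,
$$|\hat y_{b,l}-\hat y_{b,l-1}|>\beta_b .\tag{5}$$

Call $\ell$ *dead* at node $j$ if $|y^j_{\lambda(\ell)}|<a_{\lambda(\ell)}$. Then $\hat y_{\lambda(\ell)}=0$. If $\ell$ is not dead, then $\hat y_{\lambda(\ell)}=y^j_{\lambda(\ell)}\pm a_{\lambda(\ell)}$. Let $I_j$ be the set of levels that are not dead and have $z_\ell<3h$.

On $\mathcal E$, each $s_b$ is $2$-Lipschitz. Since $\nu/\mu=T\beta=T^{-2}$, the functions $a_\ell$ and $(k-1)\beta_b$ are all $O(T^{-2})$-Lipschitz. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Apply this fact to the finitely many expressions for $\min\{z_\ell,3h\}$ given by (4), and replace $w^j_\ell$ by $v_\ell$. Since there are at most $T^2$ levels, for almost every $x$,
$$\nabla\Phi_j(x)=-\frac1T\sum_{\ell\in I_j}v_{\lambda(\ell)}+O(1/T),\tag{6}$$
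where the error is measured in norm.

At most two blocks have $\beta_b>0$. Indeed, if $b$ is the first, then $\bar s_b<4$, so $\sigma_{b'}=1$ for all $b'\ge b+2$. Each of these two blocks contributes to (6) a coefficient vector of norm at most $1$. In the other blocks, $\lambda$ is the identity, so together they contribute a coefficient vector of norm at most $\sqrt{KT}/T\le1$. Thus $\|\nabla\Phi_j\|\le1.1\sqrt3+O(1/T)\le2$.

Clearly $\Phi_j(0)=0$, so $-M<-3hK\le\Phi_j(x)\le2\|x\|$. All claims follow. ∎

## D Proof of Lemma 3

The Clarke subdifferential is the convex hull of limits of gradients taken outside any prescribed null set (Clarke, 1990, Theorem 2.5.1). It thus suffices to find one unit vector whose inner product with $\nabla f(x)$ is at most $-1/(20\sqrt T)$ for almost every $x$ with $\|x-x_0\|<1$.

If $\|x_0\|>M+1$, then $\nabla f(x)=4x/\|x\|$, and $-x_0/\|x_0\|$ works. Otherwise $\|x\|\le2M$, and at every node
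$$|y^j_\ell-y_\ell|\le4T^{-4},\qquad|\hat y_\ell-y_\ell|\le5T^{-4},\qquad|z_\ell-y_\ell|\le5T^{-4}+T\beta<h.\tag{7}$$

**Choosing a block.** Let $b$ be the first block with $\|(\psi(y_{b,k}(x_0)))_k\|\le10$. It exists because this norm is zero for block $K$. Both $y(x)$ and every $y^j(x)$ are within distance $2$ of $y(x_0)$. This has two consequences.

First, $b=1$ or $s_{b-1}>8$ at every node, so $\sigma_b=0$ at every node. Second, at most $12^2/h^2=T/4$ indices $k$ have $y_{b,k}(x)\ge2h$. By (7), all other indices have $z_{b,k}<3h$ at every node.

**Each level of this block is dead at no more than $3n/4$ nodes.** Suppose that $(b,k)$ is dead at all nodes of a set $A$ with $|A|>3n/4$. For $j\in A$, let $(b,l_j)$ be its source. Then $a_{b,l_j}>0$. Since $\sigma_b=0$, this forces
$$l_j\ge2,\qquad\bar s_b<2,\qquad r^j_{b,l_j-1}<2\mu .$$
In particular, $\beta_b=\beta$ at every node of $A$, and (4) gives $|z_{b,k}|=(l_j-1)\beta$ at node $j$.

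The median is $1$-Lipschitz in the maximum norm. By (7) and induction along the block, the values of $z_{b,k}$ at any two nodes of $A$ differ by at most $10T^{-4}<\beta$. Hence all $l_j$ equal one index $l$.

Apply (T3) to the functional $\varphi(\cdot)=\langle Z_{b,l-1}\,\cdot\,,x\rangle$. This yields
$$|y_{b,l-1}(x)|\le2\Lambda\mu+4\theta M=6T^{-4}.$$
At any node of $A$ we therefore have $|\hat y_{b,l-1}|\le11T^{-4}<\beta$ and $\hat y_{b,l}=0$. This contradicts (5).

**The descent direction.** Let $\pi_j\in[0,1]$ be the fraction of levels of block $b$ that lie in $I_j$. The previous two steps give $\frac1n\sum_j\pi_j\ge\frac34\cdot\frac14=\frac3{16}$. Define
$$e=\frac1{\sqrt T}\sum_kv_{b,k},\qquad u=\frac{x_0}{\max\{\|x_0\|,M/5\}} .$$
Neither depends on $x$, and $\|e\|\le1.1$. Since a level and its source lie in the same block, (6) and $\mathcal E$ give
$$\langle\nabla\Phi_j(x),e\rangle=-\pi_j/\sqrt T+O(1/T).$$

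For $\ell\in I_j$, equations (4) and (7) give $y_{\lambda(\ell)}(x)<4h$, so $y_{\lambda(\ell)}(x_0)\le2$. Hence
$$\langle\nabla\Phi_j(x),-u\rangle\le10K/M+O(1/T)=O(1/T).$$

If the radial branch of $f_j$ is active at $x$, then $\|x\|>M/4$ by Lemma 2. In that case $u=x_0/\|x_0\|$, and $\langle4x/\|x\|,e-2u\rangle\le-1$. Whichever branch is active, we conclude that
$$\langle\nabla f_j(x),e-2u\rangle\le-\pi_j/\sqrt T+O(1/T).$$
Average over $j$ and divide by $\|e-2u\|\le3.1$. Since $3/(16\cdot3.1)>1/20$, the lemma follows for large $T$. ∎

## E Proof of Lemma 4

Fix the algorithm's random seed. Divide the stages into *phases* of $R+1$ stages. Label the phases, in order, by the levels $(b,k)$ with $b\le K-1$ and $k\le T/64$.

For such a level $\ell$, define $\Phi^\ell_j$ like $\Phi_j$, but replace $y^j_{\ell'}$ by zero for all $\ell'>\ell$, and $r^j_{\ell'}$ by zero for all $\ell'\ge\ell$. This function depends only on $(Z_{\ell'})_{\ell'<\ell}$ and $w^j_\ell$. Call $x$ *quiet* for $(j,\ell)$ if
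$$|y^j_{\ell'}(x)|<\nu\quad\text{for all }\ell'>\ell,\qquad r^j_{\ell'}(x)<\mu\quad\text{for all }\ell'\ge\ell .$$

**The functions $\Phi_j$ and $\Phi^\ell_j$ agree on the open set of quiet points.** At a quiet point, the replacement changes no value of $\psi$ or $\chi$, so it changes no width. Consider a level $\ell'=(b',k')>\ell$.

- If $k'\ge2$, then $\bar s_{b'}=0$ and $(b',k'-1)\ge\ell$. So $a_{\ell'}=\nu$.
- If $k'=1$, then at most $T/64$ coordinates of block $b'-1$ have nonzero $\psi$. So $s_{b'-1}\le h\sqrt{T/64}=3$, and again $a_{\ell'}=\nu$.

Thus $\hat y_{\ell'}=0$ in both functions, which proves the claim.

**An idealized run.** Run the algorithm against the following oracle. In phase $\ell$, a query $x$ of node $j$ is answered using $\max\{\Phi^\ell_j,\,4\|\cdot\|-2M\}$ if $\|x\|\le M$, and using $4\|\cdot\|-2M$ otherwise.

At the start of phase $\ell$, all states depend only on $(Z_{\ell'})_{\ell'<\ell}$. There are $R$ exchanges between the stages of this phase. Hence each query of node $j$ in the phase is a function of
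$$(Z_{\ell'})_{\ell'<\ell}\qquad\text{and}\qquad(w^a_\ell)_{a\in B(j,R)} .$$
These variables are independent of $Z_{\ell'}$ for $\ell'>\ell$. By (T2), they are also independent of $Z_\ell\mathsf p$ for each $\mathsf p\in\mathcal P_j$, because a Gaussian matrix acts independently on orthogonal subspaces.

Conditionally on a query $x$ with $\|x\|\le M$, each inner product in the definition of quietness is therefore a centered Gaussian with variance at most $4M^2/d$. There are at most $nQ$ queries and $3nT^2$ inner products per query. The probability that some query of norm at most $M$ is not quiet is thus at most
$$6n^2QT^2\exp\Big(-\frac{d\nu^2}{8M^2}\Big)=6n^2QT^2\exp\Big(-\frac d{8\Lambda^2T^{16}}\Big)\le\frac1{16}.$$
The entire idealized run, including its output, is independent of $(Z_{K,k})_k$. The same tail bound shows that its output is unfinished with probability at least $15/16$.

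With probability at least $3/4$, these two events and $\mathcal E$ all hold. By the claim above and Lemma 2, the function used for each idealized answer then agrees with $f_j$ in a neighborhood of the query. By induction on the queries, the true and idealized runs coincide. ∎

## F Proof of Proposition 1

Let $\omega=\theta^2\zeta/2$. For $A\subseteq[n]$, let $\operatorname{far}(A)$ be the set of nodes at distance more than $2R$ from $A$. We distinguish two cases.

**Case 1: $|\operatorname{far}(A)|\le\omega n$ whenever $|A|>3n/4$.** Here we use a dual certificate for the hardness of averaging. Let $\mathcal W$ be the affine space of $3R$-local matrices with unit row sums, and let
$$\mathcal S=\{\Sigma\succeq0:\ \operatorname{tr}\Sigma=n,\ \Sigma\mathbf 1=0\}.$$
For $W\in\mathcal W$,
$$\max_{\Sigma\in\mathcal S}\tfrac1n\operatorname{tr}(W\Sigma W^\top)=\|W(I-J)\|_2^2=\|W-J\|_2^2>\zeta^2 .$$
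To see the inequality, average $W$ over all automorphisms. This preserves locality and row sums, makes the column sums equal to one, and does not increase $\|W-J\|_2$. So $\|W-J\|_2\le\zeta$ would contradict $3R<\tau(\zeta)$.

The trace is convex in $W$ and linear in $\Sigma$, and $\mathcal S$ is compact and convex. By the minimax theorem, some $\Sigma\in\mathcal S$ satisfies
$$\inf_{W\in\mathcal W}\tfrac1n\operatorname{tr}(W\Sigma W^\top)\ge\zeta^2 .\tag{8}$$
The left side is concave in $\Sigma$ and invariant under automorphisms, so we may take $\Sigma$ invariant. It is then the Gram matrix of unit vectors $\mathsf u_1,\dots,\mathsf u_n$ with $\sum_a\mathsf u_a=0$.

Let $\mathsf q_i$ be the point of least norm in the affine hull of $\{\mathsf u_a:a\in B(i,3R)\}$. The infimum in (8) separates over rows and equals $\frac1n\sum_i\|\mathsf q_i\|^2$. Every automorphism induces an isometry of $\operatorname{span}\{\mathsf u_a\}$ that permutes the $\mathsf u_a$ and the $\mathsf q_i$ accordingly. Hence all $\mathsf q_i$ have the same norm $\alpha\in[\zeta,1]$.

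For the same reason, $\langle\sum_i\mathsf q_i,\mathsf u_a\rangle$ does not depend on $a$. Its sum over $a$ is zero, so $\sum_i\mathsf q_i=0$. Finally, the minimality of $\mathsf q_i$ gives $\langle\mathsf q_i,\mathsf u_a\rangle=\alpha^2$ for $a\in B(i,3R)$.

Take a unit vector $\mathsf v$ orthogonal to all $\mathsf u_a$, and define
$$\mathsf w_a=\mathsf v+\theta\mathsf u_a,\qquad\mathsf p_i=\tfrac12(\theta\alpha\,\mathsf v-\mathsf q_i/\alpha),\qquad\mathcal P_j=\{\mathsf p_i:i\in B(j,2R)\}.$$
Property (T1) is immediate. Since $\langle\mathsf p_i,\mathsf w_a\rangle=0$ for $a\in B(i,3R)$, property (T2) holds. Moreover,
$$\mathsf v=\frac2{\theta\alpha n}\sum_i\mathsf p_i .$$
If $|A|>3n/4$, then $\mathsf p_i\in\bigcup_{j\in A}\mathcal P_j$ for all but $\omega n$ indices $i$. As $2\omega/(\theta\alpha)\le\theta$, property (T3) holds with $\Lambda=2/(\theta\zeta)\le6/(\theta^2\zeta)$.

**Case 2: some $A_0$ with $|A_0|>3n/4$ has $|\operatorname{far}(A_0)|>\omega n$.** Let $C=\operatorname{far}(A_0)$. The image of $C$ under a uniformly random automorphism contains any given node with probability more than $\omega$. So $\lceil1/\omega\rceil$ independent images cover more than half of the nodes in expectation.

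Fix automorphisms $g_1,\dots,g_m$ such that the sets $g_sC$ cover more than half of the nodes. After discarding redundant ones, $m\le\min\{n,2/\omega\}$. With orthonormal vectors $\mathsf v,\mathsf e_1,\dots,\mathsf e_m$, define
$$\mathsf w_a=\mathsf v+\frac\theta{\sqrt m}\sum_{s:\ \operatorname{dist}(a,g_sC)\le R}\mathsf e_s,\qquad\mathsf p_s=\frac12\Big(\frac\theta{\sqrt m}\mathsf v-\mathsf e_s\Big),$$
$$\mathcal P_j=\{\mathsf p_s:j\in g_sC\}\cup\{\mathsf e_s:j\in g_sA_0\}.$$
Property (T1) is immediate. If $j\in g_sC$, every copy in $B(j,R)$ contains the term $\mathsf e_s$ and is orthogonal to $\mathsf p_s$. If $j\in g_sA_0$, no copy in $B(j,R)$ contains that term. This proves (T2).

A set $A$ with $|A|>3n/4$ meets some $g_sC$, and it also meets $g_sA_0$. Thus both $\mathsf p_s$ and $\mathsf e_s$ are tests of nodes in $A$. Since $\mathsf v=(\sqrt m/\theta)(2\mathsf p_s+\mathsf e_s)$, property (T3) holds with $\Lambda=3\sqrt m/\theta\le6/(\theta^2\zeta)$. ∎

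## G Proof of Proposition 2

Take orthonormal vectors $\mathsf v,\mathsf e_1,\dots,\mathsf e_n$, and let $\mathsf b_i=\sum_{a\in B(i,R)}\mathsf e_a$. Define
$$\mathsf w_a=\mathsf v+\theta\mathsf e_a,\qquad\mathcal P_j=\Big\{\frac{\theta\mathsf v-\mathsf b_j}{2\sqrt m}\Big\}\cup\Big\{\frac{\mathsf b_i}{\sqrt m}:\operatorname{dist}(i,j)>2R\Big\}.$$
There are at most $2n$ tests, each of norm at most one, and (T1) is immediate. For $a\in B(j,R)$, we have $\langle\theta\mathsf v-\mathsf b_j,\mathsf w_a\rangle=\theta-\theta=0$. If $\operatorname{dist}(i,j)>2R$, then also $\langle\mathsf b_i,\mathsf w_a\rangle=0$. This proves (T2).

A set $A$ with $|A|>3n/4$ is not contained in any ball of radius $2R$. It therefore contains nodes $i,j$ at distance more than $2R$. The identity
$$\theta\mathsf v=2\sqrt m\cdot\frac{\theta\mathsf v-\mathsf b_i}{2\sqrt m}+\sqrt m\cdot\frac{\mathsf b_i}{\sqrt m}$$
expresses $\theta\mathsf v$ through one test of $i$ and one test of $j$. This gives (T3) with $\Lambda=3\sqrt m/\theta$. ∎
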